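# A converse Lichnerowicz inequality, with isoperimetric and spectral bounds for convex potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Let $\mu$ be the squared ground state of a Schrödinger operator in $\mathbb R^n$ with a confining convex potential and fundamental gap one. The Dirichlet Laplacian of a bounded convex domain is included. With constants independent of $n$, we prove that a set of measure $p\le 1/2$ has boundary measure at least $cp\log^{1/3}(1/p)$, that polynomials of degree $k$ approximate Sobolev functions in $L^2(\mu)$ at the rate $k^{-1/3}$, and that at most $\binom{n+k}{k}$ eigenvalues lie within $ck^{2/3}$ of the lowest one. The three exponents are optimal in this class. The proofs rest on a converse to the log-concave Lichnerowicz inequality for regular convex potentials.*

**Keywords.** Ground states, Bochner formula, isoperimetry, fundamental gap, polynomial approximation.

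## 1. Introduction

The Lichnerowicz inequality turns curvature into a spectral gap. If $\mu=e^{-\psi}dx$ is a probability measure with $\nabla^2\psi\ge t>0$, then the gap $\lambda$ of $L=\Delta-\nabla\psi\cdot\nabla$ is at least $t$. Klartag [K] improved this to $\lambda^2\|\mathrm{Cov}(\mu)\|_{op}\ge t$. We ask whether the implication can be reversed: does the gap force curvature?

For general log-concave measures it does not, as the exponential distribution shows. However, $-L$ is conjugate to the Schrödinger operator with potential $|\nabla\psi|^2/4-\Delta\psi/2$, which serves as a technical device in the appendix of [K]. We show that the answer is positive when this potential is convex.

By a *convex potential* we mean a convex function $V:\Omega\to\mathbb R$ with bounded sublevel sets, defined on a non-empty open convex set $\Omega\subseteq\mathbb R^n$. An example is $V=0$ on a bounded domain. Let $E_0<E_1\le E_2\le\dots$ be the Dirichlet eigenvalues of $-\Delta+V$, and let $\varphi_0>0$ be the normalized ground state. Put
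$$d\mu=\varphi_0^2\,dx=e^{-\psi}dx,\qquad \lambda=E_1-E_0 .$$
The measure $\mu$ is log-concave, by Brascamp and Lieb [BL], and the eigenvalues of $-L$ are $E_j-E_0$. Write $\mu^+(S)=\liminf_{\varepsilon\to0^+}\mu(S_\varepsilon\setminus S)/\varepsilon$, where $S_\varepsilon$ is the $\varepsilon$-neighborhood of $S$.

**Theorem 1.1.** *For any convex potential and any Borel set $S\subseteq \mathbb R^n$, with $p=\min\{\mu(S),1-\mu(S)\}$,*
$$\mu^+(S)\ge c\sqrt\lambda\; p\log^{1/3}(1/p),$$
*where $c>0$ is a universal constant.*

**Theorem 1.2.** *For any convex potential, any $k\ge1$ and any $f\in H^1(\mu)$, there is a polynomial $P$ of degree at most $k$ with*
$$\int (f-P)^2d\mu\le \frac{C}{\lambda\,k^{2/3}}\int|\nabla f|^2d\mu. \tag{1.1}$$
*Moreover,*
$$E_j-E_0\ge c\,k^{2/3}(E_1-E_0)\qquad\text{for all } j\ge\binom{n+k}{k}. \tag{1.2}$$
*Here $c,C>0$ are universal constants.*

Theorem 1.1 and (1.1) are sharp up to the constants in every dimension, and the exponent in (1.2) is optimal for each fixed $n$. A linear potential on an orthant shows this; see Section 5.

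The Kannan–Lovász–Simonovits conjecture has recently been proved [BKL, BaK, SZ], so $\lambda$ may be replaced above by $1/\|\mathrm{Cov}(\mu)\|_{op}$. Our proofs do not use that theorem, and our conclusions fail for general log-concave measures. The two-sided exponential law has a linear isoperimetric profile, non-empty essential spectrum, and only a logarithmic rate of polynomial approximation [BiK]. Dimension-free profiles of the form in Theorem 1.1 are known for products of the densities $e^{-|x|^{3/2}}$ [BCR]. The recent logarithmic Sobolev inequality of [O] requires subgaussian tails, which ground states need not have.

When $\Omega$ has diameter $d$, Andrews and Clutterbuck [AC] proved that $\nabla^2\psi\ge2\pi^2/d^2$. This gives Gaussian isoperimetry [BGL] and, by E. Milman's comparison theorem [M1], lower bounds for all eigenvalues. See also [BJ, CLZ] for higher eigenvalues and multiplicities. The gain in these bounds is measured in units of $d^{-2}$, and $\lambda d^2$ may be arbitrarily large; for the cube it equals $3\pi^2n$. Theorems 1.1 and 1.2 involve the gap alone.

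Both theorems come from a lower bound on the curvature. Call $V$ *regular* if $\Omega=\mathbb R^n$, $V$ is smooth and uniformly convex, and each of its derivatives of order at least two is bounded.

**Theorem 1.3** ("converse Lichnerowicz inequality"). *For a regular convex potential,*
$$\nabla^2\psi\ \ge\ c\,\lambda^{3/2}(\lambda-L)^{-1/2}$$
*as operators on $L^2(\mu;\mathbb R^n)$. Here $\nabla^2\psi$ acts by multiplication, $L$ acts on each component, and $c>0$ is a universal constant.*

Thus a vector field of energy $E\ge\lambda$ sees curvature at least $c\lambda^{3/2}E^{-1/2}$. No pointwise lower bound in terms of $\lambda$ is possible, since for a linear potential on a half-line $\psi''(x)\to0$ at infinity.

Theorem 1.3 is proved in Section 2, from a third-order Bochner inequality and a continuity argument with operator monotone functions. Sections 3 and 4 contain the proofs of Theorems 1.1 and 1.2. In Section 5 we turn to uniform measures on convex bodies. There the "preferred direction" of [K] survives only at the order $1/n$, and we determine the asymptotic constant up to a factor of two.

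Several ingredients have precedents. Repeated use of Bochner's formula on successive gradients is central in [SZ, BKL]. A differential inequality for a Hessian is tested at an extremal field in [M2], in the setting of the moment map. Section 4 builds on the monotonicity of Rayleigh quotients found by Klartag and Putterman [KP].

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mu)$. For vector fields these, and the variance, are summed over the components. The letters $c,C$ stand for positive universal constants that may vary between occurrences. After a dilation we assume that $\lambda=1$.

## 2. Curvature generated by the gap

The following lemma is proved in the Appendix.

**Lemma 2.1.** *(i) If $V$ is regular, then $\psi$ is smooth, its derivatives grow at most polynomially, and $t_0\le\nabla^2\psi\le1/t_0$ for some $t_0>0$.*

*(ii) For every convex potential there is a sequence of regular ones whose $j$-th eigenvalues converge to $E_j$ for each $j$, and whose ground state measures converge to $\mu$ in total variation.*

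Fix a regular $V$. The number $t_0$ will be used only qualitatively. Set
$$A=-L,\qquad P_s=e^{-sA},\qquad H=\nabla^2\psi,\qquad K(f)=\langle H\nabla f,\nabla f\rangle .$$
The spectrum of $A$ is a discrete subset of $\{0\}\cup[1,\infty)$. Let $\mathcal E$ be the linear span of the eigenfunctions. Both $\mathcal E$ and $C_c^\infty$ are dense in $H^1(\mu)=\mathrm{Dom}(A^{1/2})$.

A smooth function is *tempered* if it and each of its derivatives are $O(e^{\psi/2-\alpha|x|})$ for some $\alpha>0$. By [K, Section 2], the elements of $\mathcal E$ are tempered, tempered functions may be integrated by parts, and they satisfy
$$\nabla Af=(A+H)\nabla f,\qquad K(f)=\|Af\|^2-\langle A\nabla f,\nabla f\rangle. \tag{2.1}$$
We also use the gradient bound for log-concave measures [BGL, Section 4.7],
$$\|\nabla P_sg\|_\infty\le \|g\|_\infty/\sqrt{2s}. \tag{2.2}$$

**Lemma 2.2.** *The first derivatives of $H$ are bounded. Every vector field $w\in H^1(\mu;\mathbb R^n)$ satisfies*
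$$2\langle\nabla w,\nabla(Hw)\rangle+\|Hw\|^2\ge2\sum_i\langle H\partial_iw,\partial_iw\rangle \tag{2.3}$$
*and*
$$\|w\|^2\le\|\nabla w\|^2+\langle Hw,w\rangle. \tag{2.4}$$

*Proof.* Differentiating $V-E_0=|\nabla\psi|^2/4-\Delta\psi/2$ twice gives
$$H^2-LH=2\nabla^2V\ge0,$$
with $L$ acting entrywise. In particular $LH$ is bounded. Since $H=\int_0^\infty e^{-s}P_s(H-LH)\,ds$, the bound (2.2) shows that $\nabla H$ is bounded.

It therefore suffices to prove (2.3) for $w\in C_c^\infty$. In that case
$$2\langle\nabla w,\nabla(Hw)\rangle-2\sum_i\langle H\partial_iw,\partial_iw\rangle=\sum_{j,l}\int\nabla H_{jl}\cdot\nabla(w_jw_l)\,d\mu=-\langle (LH)w,w\rangle\ge-\|Hw\|^2 .$$

For (2.4), note that by (2.1) the gradients of the non-constant eigenfunctions are eigenvectors of the self-adjoint operator $A+H$, with eigenvalues at least one. Their closed span reduces $A+H$ and contains the constant fields. Fields orthogonal to this span have mean zero, so on them $A+H\ge A\ge1$. ∎

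Let $f\in\mathcal E$ and take $w=\nabla f$, so that $\partial_iw=\nabla\partial_if$. Expanding $\|\nabla Af\|^2=\|Aw+Hw\|^2$ and using (2.3), we obtain the third-order Bochner inequality
$$\langle A^2\nabla f,\nabla f\rangle+2\sum_iK(\partial_if)\le\langle A^3f,f\rangle. \tag{2.5}$$

Denote the spectral variable by $a$. For non-negative functions $p,q$ on the spectrum of $A$, write $p\prec q$ if
$$\langle p(A)\nabla f,\nabla f\rangle\le\langle A\,q(A)f,f\rangle\qquad\text{for all } f\in\mathcal E .$$
Equality holds when $p=q=1$.

A *complete Bernstein function* is a function of the form
$$\gamma(y)=\alpha_0+\alpha_1y+\int_{(0,\infty)}\frac{y}{y+r}\,d\nu(r)\qquad(y\ge0),$$
with $\alpha_0,\alpha_1\ge0$ and $\nu$ a positive measure. This class contains $y^\alpha$ and $1-(1+y)^{-\alpha}$ for $0<\alpha\le1$. It is closed under sums, compositions and the map $\gamma\mapsto y/\gamma(y)$; see [SSV, Chapters 6 and 7]. The next lemma is a form of the operator Jensen inequality [H].

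**Lemma 2.3.** *If $p\prec q$ and $\gamma$ is a complete Bernstein function, then $\gamma\circ p\prec\gamma\circ q$.*

*Proof.* It suffices to treat $\gamma(y)=y/(y+r)$. For real $u$ we have $\gamma(y)u^2=\min_v\{(u-v)^2+yv^2/r\}$. Expanding in eigenfunctions, we get for all $f,g\in\mathcal E$,
$$\begin{aligned}\langle\gamma(p(A))\nabla f,\nabla f\rangle&\le\|\nabla f-\nabla g\|^2+r^{-1}\langle p(A)\nabla g,\nabla g\rangle\\&\le\langle A(f-g),f-g\rangle+r^{-1}\langle Aq(A)g,g\rangle .\end{aligned}$$
For $g=r(q(A)+r)^{-1}f$ the last expression equals $\langle A\gamma(q(A))f,f\rangle$. ∎

In the Gaussian case, differentiation lowers the Hermite degree by one. The next proposition shows that a multiple of $A^{3/2}$ can play the role of this degree.

**Proposition 2.4.** *There is a universal constant $C_0$ such that the function defined by $N(0)=0$ and $N(a)=C_0a^{3/2}+1$ for $a>0$ satisfies*
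$$N\prec C_0a^{3/2}. \tag{2.6}$$

*Proof.* Define
$$\beta(a)=\frac{a^2}{\sqrt{a^2+\sqrt a+1}},\qquad\kappa(a)=a-\beta(a).$$
Then $\beta(\sqrt y)=y/\sqrt{y+y^{1/4}+1}$ is a complete Bernstein function, and $0<\kappa(a)<a$ for $a>0$. As $a\to\infty$,
$$\kappa(a)=\tfrac12a^{-1/2}+\tfrac12a^{-1}+O(a^{-2}),$$
and this expansion may be differentiated. Put $\sigma(a)=\beta\big(\sqrt{a^2+2a\kappa(a)}\big)$. Since $\sqrt{a^2+2a\kappa}=a+\kappa-\kappa^2/(2a)+O(a^{-7/2})$, we find
$$\sigma(a)-a=-\kappa\Big(\frac{\kappa}{2a}+\kappa'\Big)+O(a^{-7/2})=\tfrac18a^{-5/2}+O(a^{-3}).$$
Hence $\sigma(a)>a$ for all $a\ge a_0$, where $a_0$ is universal.

For $0<s\le1/a_0$ put $\kappa_s(a)=s\kappa(a/s)$, and define $\beta_s$ and $\sigma_s$ by the same rescaling. Then
$$\sigma_s(0)=0,\qquad \sigma_s(a)>a\quad\text{for } a\ge1. \tag{2.7}$$
Let $I$ be the set of $s\in(0,1/a_0]$ for which
$$K(f)\ge\langle A\kappa_s(A)f,f\rangle\qquad\text{for all } f\in H^1(\mu). \tag{2.8}$$
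The function $\kappa$ is bounded and $K(f)\ge t_0\langle Af,f\rangle$, so $I$ contains all small $s$. The map $s\mapsto\kappa_s$ is continuous in the supremum norm, so $I$ is relatively closed. We show that it is also relatively open.

Let $s\in I$. Applying (2.8) to $\partial_if$ in (2.5) gives
$$a^2+2a\kappa_s(a)\prec a^2. \tag{2.9}$$
Lemma 2.3 with $\gamma(y)=\beta_s(\sqrt y)$ then yields $\sigma_s\prec\beta_s$. By (2.1), for $f\in\mathcal E$,
$$K(f)-\langle A\kappa_s(A)f,f\rangle=\langle A\beta_s(A)f,f\rangle-\langle A\nabla f,\nabla f\rangle\ge\langle\omega(A)\nabla f,\nabla f\rangle, \tag{2.10}$$
where $\omega(a)=\min\{1,\sigma_s(a)-a\}$. The inequality between the two outer expressions extends to $H^1(\mu)$ by continuity.

On the mean-zero functions in $H^1(\mu)$, the form $K$ defines an equivalent norm. The form $\langle A\kappa_s(A)f,f\rangle$ is compact there, because $\kappa_s$ vanishes at infinity. Hence the ratio $\langle A\kappa_s(A)f,f\rangle/K(f)$ attains its maximum at some non-constant $f$.

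Suppose that this maximum equals one. Then (2.7) and (2.10) force $\nabla f$ to be constant. For such $f$, formula (2.1) gives $K(f)=\|Af\|^2>\langle A\kappa_s(A)f,f\rangle$, a contradiction. So the maximum is less than one, and (2.8) persists for nearby $s$.

It follows that $1/a_0\in I$. For $s=1/a_0$ and $a\ge1$ we have $\kappa_s(a)\ge ca^{-1/2}$, and therefore $(a^2+2a\kappa_s(a))^{3/4}\ge a^{3/2}+1/C_0$ for a universal $C_0$. Applying Lemma 2.3 to (2.9) with $\gamma(y)=y^{3/4}$ proves (2.6). ∎

So far we have bounded the curvature only on gradient fields. The proof of Theorem 1.2 needs the inverse of $H$, and hence a bound on all fields.

*Proof of Theorem 1.3.* Let $h(a)=(1+N(a))^{-1/3}$, and write $h$ also for $h(A)$. On the spectrum, $h(a)\le h(0)=1$ and $h(a)$ is comparable to $(1+a)^{-1/2}$. For $a\ge1$,
$$a\big(N(a)^{-1/3}-h(a)\big)\ge\tfrac13a(1+N(a))^{-4/3}\ge c\,h(a)^2 .$$
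Lemma 2.3, applied to (2.6) with $\gamma(y)=1-(1+y)^{-1/3}$, therefore gives
$$\langle h\nabla f,\nabla f\rangle\ge\langle Ahf,f\rangle+c\operatorname{Var}(hf)\qquad(f\in H^1(\mu)). \tag{2.11}$$

Let $\varepsilon>0$ be the largest number for which
$$D:=H-\varepsilon h\ge0\quad\text{on } L^2(\mu;\mathbb R^n).$$
We must show that $\varepsilon\ge c$. Use $H\ge\varepsilon h$ on the right-hand side of (2.3), and apply (2.11) to each component. This gives
$$2\langle\nabla y,\nabla(Dy)\rangle+\|Hy\|^2\ge c\,\varepsilon\operatorname{Var}(hy)\qquad(y\in H^1(\mu;\mathbb R^n)). \tag{2.12}$$

The operator $H^{-1/2}hH^{-1/2}$ is compact, so there is $w\ne0$ with $Dw=0$. Put $z=hw\in H^1$. Since $H^{-1}$ and its first derivatives are bounded, $w=\varepsilon H^{-1}z$ also lies in $H^1$. Taking $y=w$ in (2.12), we obtain
$$\operatorname{Var}(z)\le C\varepsilon\|z\|^2. \tag{2.13}$$
We may assume that $\varepsilon\le1$ and that $C\varepsilon\le1/2$ here. Then $\|z\|\le2\left|\int z\,d\mu\right|$.

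Next take $y=(1+A+D)^{-1}w\neq0$. Since $Dw=0$ and $D\ge0$,
$$\langle Ay,Dy\rangle=\langle w-y-Dy,Dy\rangle\le-\|Dy\|^2 .$$
Thus (2.12) gives $\sqrt2\|Dy\|\le\|Hy\|\le\|Dy\|+\varepsilon\|y\|$, and so
$$\|Dy\|\le3\varepsilon\|y\|,\qquad\|Hy\|\le4\varepsilon\|y\|.$$
We have $\int z\,d\mu=\int w\,d\mu=\int(y+Dy)\,d\mu$, whence $\|z\|\le8\|y\|$. Moreover $y=(1+A)^{-1}(w-Dy)$, and $\sqrt a/(1+a)\le Ch(a)1_{\{a>0\}}$ on the spectrum. By (2.13),
$$\|\nabla y\|\le C\sqrt{\operatorname{Var}(z)}+\|Dy\|\le C\sqrt\varepsilon\,\|y\|.$$
Now (2.4) yields $\|y\|^2\le C\varepsilon\|y\|^2$, so $\varepsilon\ge c$. ∎

Since $\langle H^{-1}w,w\rangle=\sup_y\{2\langle w,y\rangle-\langle Hy,y\rangle\}$, Theorem 1.3 implies
$$\langle H^{-1}w,w\rangle\le C\langle(1+A)^{1/2}w,w\rangle\le C\|w\|\sqrt{\|w\|^2+\|\nabla w\|^2}. \tag{2.14}$$

## 3. The isoperimetric bound

Write $\operatorname{Ent}(u)=\int u\log\big(u/\!\int u\,d\mu\big)d\mu$. We first deduce a logarithmic Sobolev inequality of fractional order from Proposition 2.4.

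**Proposition 3.1.** *For a regular convex potential with $\lambda=1$ and any $f\in L^2(\mu)$,*
$$\operatorname{Ent}(f^2)\le2\langle N(A)f,f\rangle\le C\langle A^{3/2}f,f\rangle .$$

*Proof.* Let $f\in\mathcal E$, $g=P_sf$ and $\delta>0$. Put $\ell=\log\frac{g^2+\delta}{\|g\|^2+\delta}$. Integration by parts gives
$$-\frac{d}{ds}\operatorname{Ent}(g^2+\delta)=2\int|\nabla g|^2\ell\,d\mu+4\int\frac{g^2|\nabla g|^2}{g^2+\delta}\,d\mu\le2\sum_i\operatorname{Ent}\big((\partial_ig)^2\big)+4\|\nabla g\|^2 .$$
The inequality is the variational formula for entropy, which applies because $\int e^\ell d\mu=1$. The computation is justified because $g$ stays in a finite-dimensional space of tempered functions and $\ell$ grows at most quadratically. Integrating in $s$ and letting $\delta\to0$,
$$\operatorname{Ent}(f^2)\le2\operatorname{Var}(f)+2\int_0^\infty\sum_i\operatorname{Ent}\big((\partial_iP_sf)^2\big)\,ds. \tag{3.1}$$

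Let $M$ be the least constant such that $\operatorname{Ent}(f^2)\le M\langle N(A)f,f\rangle$ for all $f\in L^2(\mu)$. By Fatou's lemma it is enough to test $f\in\mathcal E$. The Bakry–Émery inequality [BGL],
$$\operatorname{Ent}(f^2)\le(2/t_0)\langle Af,f\rangle, \tag{3.2}$$
shows that $M<\infty$. By (3.1) and (2.6),
$$\begin{aligned}\operatorname{Ent}(f^2)&\le2\operatorname{Var}(f)+2MC_0\int_0^\infty\langle A^{5/2}P_sf,P_sf\rangle\,ds\\&=M\langle N(A)f,f\rangle-(M-2)\operatorname{Var}(f).\end{aligned} \tag{3.3}$$
Suppose that $M>2$. Since $a=o(N(a))$ at infinity, (3.2) gives
$$\operatorname{Ent}(f^2)\le\tfrac M2\langle N(A)f,f\rangle+b\operatorname{Var}(f)$$
for some finite $b>0$ independent of $f$. A convex combination of this inequality and (3.3) cancels the variance terms, and its constant is smaller than $M$. This contradiction shows that $M\le2$. ∎

*Proof of Theorem 1.1.* First let $V$ be regular. We follow Ledoux's semigroup argument [L]. By duality, (2.2) implies $\|g-P_{2s}g\|_{L^1(\mu)}\le2\sqrt s\int|\nabla g|\,d\mu$ for bounded Lipschitz $g$. Approximating $1_S$, we get
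$$\sqrt s\,\mu^+(S)\ge\mu(S)-\|P_s1_S\|^2. \tag{3.4}$$
The right-hand side is the same for $S$ and its complement, so in estimating it we may assume that $\mu(S)=p\in(0,1/2]$.

Let $g=P_s1_S$, and suppose that $\|g\|^2\ge3p/4$. Since $\int g\,d\mu=p$, Jensen's inequality and Proposition 3.1 give
$$c\,p\log\frac1p\le\|g\|^2\log\frac{\|g\|^2}{p^2}\le\operatorname{Ent}(g^2)\le C\langle A^{3/2}e^{-2sA}1_S,1_S\rangle\le Cs^{-3/2}p .$$
This is false for $s=C_1\log^{-2/3}(1/p)$ with a large universal $C_1$. For this $s$ the right-hand side of (3.4) exceeds $p/4$, which proves the theorem for regular $V$.

Write the result as $\mu^+(S)\ge\sqrt\lambda\,\mathcal I(\mu(S))$, with $\mathcal I$ continuous on $[0,1]$. By the co-area inequality, every Lipschitz $g:\mathbb R^n\to[0,1]$ satisfies
$$\int|\nabla g|\,d\mu\ge\sqrt\lambda\int_0^1\mathcal I(\mu\{g>r\})\,dr .$$
This inequality passes to all convex potentials by Lemma 2.1(ii). Take $g=(1-\operatorname{dist}(\cdot,S)/\varepsilon)_+$ and let $\varepsilon\to0$. We obtain $\mu^+(S)\ge\sqrt\lambda\,\mathcal I(\mu(\overline S))$. This suffices, since $\mu^+(S)=\infty$ when $\mu(\overline S)>\mu(S)$. ∎

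## 4. Polynomials and higher eigenvalues

Let $V$ be regular, with $\lambda=1$. Let $X$ have law $\mu$, and let $Z$ be an independent standard Gaussian vector. For $s>0$ denote the law of $Y_s=X+\sqrt sZ$ by $\mu_s=e^{-\psi_s}dy$. For a smooth function $g$ whose derivatives grow at most polynomially, put
$$g_s(y)=\mathbb E[g(X)\mid Y_s=y],\qquad e(s)=\int g_s^2\,d\mu_s .$$
Then $e(s)\to\|g\|^2$ as $s\to0$.

The conditional law of $X$ given $Y_s=y$ is the measure $\mu_{t,\theta}\propto e^{\theta\cdot x-t|x|^2/2}\mu$ of [K, Section 3], with $t=1/s$ and $\theta=y/s$. It is $t_0$-uniformly log-concave, and its mode is $O(1+|\theta|)$. Hence its moments grow polynomially in $\theta$, uniformly in $t$. This justifies the differentiations and integrations by parts below.

The operator $\square=\frac12\Delta-\nabla\psi_s\cdot\nabla-\partial_s$ annihilates $g_s$, and $\frac d{ds}\int u\,d\mu_s=-\int\square u\,d\mu_s$. Taking $u=g_s^2$ and $u=|\nabla g_s|^2$ gives the identities of [KP, Section 2]:
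$$-e'=\int|\nabla g_s|^2d\mu_s,\qquad e''=\int\|\nabla^2g_s\|_{HS}^2\,d\mu_s+2K_s=\int(L_sg_s)^2d\mu_s+K_s. \tag{4.1}$$
Here $L_s=\Delta-\nabla\psi_s\cdot\nabla$ and $K_s=\int(\nabla^2\psi_s)\nabla g_s\cdot\nabla g_s\,d\mu_s$.

**Lemma 4.1.** *Suppose that $g\ne0$ as above is orthogonal in $L^2(\mu)$ to all polynomials of degree less than $m$, where $m\ge1$. Then $R=-e'/e$ satisfies*
$$R(s)\ge\frac{m}{s+Cm^{1/3}}\qquad(s>0).$$

*Proof.* Gaussian convolution is injective and $g_s$ has mean zero, so $e>0$ and $R>0$.

We first bound $K_s$ from below. The Brascamp–Lieb inequality [BL] bounds $\operatorname{Cov}(X\mid Y_s)$ by $\mathbb E[(H(X)+1/s)^{-1}\mid Y_s]$. Therefore
$$\nabla^2\psi_s(Y_s)=\frac1s-\frac{\operatorname{Cov}(X\mid Y_s)}{s^2}\ge\mathbb E\big[(s+H(X)^{-1})^{-1}\mid Y_s\big].$$
Put $\xi=\nabla g_s(Y_s)$, so that $\mathbb E|\xi|^2=Re$. By the Cauchy–Schwarz inequality,
$$K_s\ge\frac{(Re)^2}{sRe+\mathbb E[H(X)^{-1}\xi\cdot\xi]}. \tag{4.2}$$
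Set $v=e^{-1}\int(L_sg_s)^2d\mu_s-R^2\ge0$. Then (4.1) gives
$$-R'=v+K_s/e,\qquad\int\|\nabla^2g_s\|_{HS}^2\,d\mu_s\le(R^2+v)e .$$
Apply (2.14) to the field $x\mapsto\nabla g_s(x+\sqrt sZ)$ and average over $Z$. If $v\le R$, the result is
$$\mathbb E[H(X)^{-1}\xi\cdot\xi]\le C_2Re\sqrt{2+R},$$
with a universal $C_2\ge1$. By (4.2),
$$-R'\ge\frac{R}{s+C_2\sqrt{2+R}}. \tag{4.3}$$
If $v>R$, then $-R'\ge R$, and (4.3) holds as well.

Fix $s$ and put $b=C_2\sqrt{2+R(s)}$. Since $R$ decreases, (4.3) shows that $(r+b)R(r)$ is non-increasing for $r\ge s$. Integrating $-e'/e=R$,
$$e(r)\ge e(s)\Big(\frac{r+b}{s+b}\Big)^{-(s+b)R(s)}\qquad(r\ge s). \tag{4.4}$$

On the other hand, $e(r)=O(r^{-m})$ as $r\to\infty$, with a constant depending on $g$ and $\mu$. To see this, consider
$$\tau\mapsto\int g(x)\,e^{\tau\theta\cdot x-\tau^2t|x|^2/2}\,d\mu(x).$$
Its $j$-th derivative at zero is the integral of $g$ against a polynomial of degree at most $j$, so it vanishes for $j<m$. By Taylor's formula, $\int g\,d\mu_{t,\theta}=O((|\theta|+\sqrt t)^m)$ for $|\theta|,t\le1$. With the polynomial growth in $\theta$, this gives, for some $l$,
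$$\int g\,d\mu_{t,\theta}=O\big((|\theta|+\sqrt t)^m(1+|\theta|)^l\big)\qquad(t\le1,\ \theta\in\mathbb R^n).$$
Substituting $t=1/r$ and $\theta=tX+\sqrt tZ$ proves the claim.

Comparison with (4.4) now yields
$$m\le R(s)\big(s+C_2\sqrt{2+R(s)}\big).$$
This gives the conclusion when $R(s)\le m^{2/3}$. When $R(s)>m^{2/3}$ the conclusion is immediate. ∎

*Proof of Theorem 1.2.* First let $V$ be regular and $f\in C_c^\infty$. Let $P$ be the orthogonal projection of $f$ onto the polynomials of degree at most $k$. We may assume that $f\ne P$. Put $g=(f-P)/\|f-P\|$ and $m=k+1\ge2$. By Lemma 4.1, with $s_1=Cm^{1/3}$,
$$R(s)\ge\frac m{s+s_1},\qquad e(s)\le(1+s/s_1)^{-m}. \tag{4.5}$$

We have $\nabla f_s(Y_s)=s^{-1}\operatorname{Cov}(X,f(X)\mid Y_s)$. By the Lichnerowicz inequality the conditional law has Poincaré constant at most $s$, and hence $\int|\nabla f_s|^2d\mu_s\le\|\nabla f\|^2$. Polarizing the first identity in (4.1),
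$$\|f-P\|=\langle f,g\rangle=\int_0^\infty\!\!\int\nabla f_s\cdot\nabla g_s\,d\mu_s\,ds\le\|\nabla f\|\int_0^\infty\sqrt{R(s)e(s)}\,ds .$$
Substitute $r=\sqrt{e(s)}$. By (4.5) we have $R^{-1/2}\le\sqrt{s_1/m}\;r^{-1/m}$. The last integral therefore equals
$$2\int_0^1R^{-1/2}dr\le4\sqrt{s_1/m}\le Ck^{-1/3}.$$
This proves (1.1) in the present case.

For a general potential we use Lemma 2.1(ii). The approximating measures are log-concave, so all their moments converge. Thus the distance from a given $f\in C_c^\infty(\mathbb R^n)$ to the polynomials of degree at most $k$ converges too. Such functions are dense in $H^1(\mu)$ [BK, Appendix], and (1.1) follows.

The polynomials of degree at most $k$ form a space of dimension $\binom{n+k}k$. If $j\ge\binom{n+k}k$, some non-zero combination $f$ of the first $j+1$ eigenfunctions of $-L$ is orthogonal to this space. By (1.1),
$$\|f\|^2\le Ck^{-2/3}\|\nabla f\|^2\le Ck^{-2/3}(E_j-E_0)\|f\|^2,$$
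which is (1.2). ∎

## 5. Remarks

To see that the exponents are optimal, take $\Omega=(0,\infty)^n$ and $V=x_1+\dots+x_n$. Then $\mu$ is a product measure, and $\lambda$ does not depend on $n$. In dimension one the eigenfunctions are shifted Airy functions, and the $j$-th eigenvalue is of order $j^{2/3}$.

The half-space $S=\{x_1>r\}$ has $\log(1/\mu(S))\sim\frac43r^{3/2}$ and $\mu^+(S)/\mu(S)\sim2\sqrt r$, which matches Theorem 1.1. Some non-zero combination of the first $k+2$ one-dimensional eigenfunctions, viewed as a function of $x_1$, is orthogonal to all polynomials of degree at most $k$. Its Rayleigh quotient is at most $Ck^{2/3}$, which matches (1.1). Products of the same eigenfunctions give $E_j-E_0\le Cnk^{2/3}$ for $j=\binom{n+k}k$. We do not claim that the joint dependence on $n$ and $k$ in (1.2) is optimal.

Klartag [K] says that a first eigenfunction $f$ has a *preferred direction* when
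$$\delta(f)=\Big|\int\nabla f\,d\mu\Big|^2\Big/\int|\nabla f|^2d\mu$$
is bounded below by a universal constant. His Proposition 2.3 gives $\delta(f)\ge K(f)$ when $\lambda=\|f\|=1$, so this property is a consequence of curvature bounds such as (2.8). It is natural to ask how much of it remains under Neumann boundary conditions.

**Proposition 5.1.** *Let $\mu$ be the uniform probability measure on a bounded convex domain in $\mathbb R^n$. Every Neumann eigenfunction $f$ with the first non-zero eigenvalue satisfies*
$$\delta(f)\ge\frac4{n+4}.$$
*There are such domains with $\delta(f)\le(8+o(1))/n$ as $n\to\infty$.*

*Proof.* Normalize so that $-\Delta f=f$ and $\|f\|=1$. By convexity of the domain, $f\in H^2$ and $\|\nabla^2f\|\le\|\Delta f\|=1$ [G, Chapter 3]. The form
$$\mathcal B(u,w)=\langle\nabla u,\nabla w\rangle-\langle u,w\rangle+\int u\,d\mu\cdot\int w\,d\mu$$
is non-negative on $H^1$ vector fields, by the Poincaré inequality.

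Test the eigenvalue equation against $x_i$, $x_i^2f$ and $x\cdot\nabla f$. This gives, respectively,
$$\int\nabla f\,d\mu=\int xf\,d\mu,\qquad\|\nabla(xf)\|^2=\|xf\|^2+n,\qquad\langle(\nabla^2f)x,\nabla f\rangle=\langle\nabla f,xf\rangle-1 .$$
With $\delta=\delta(f)$ it follows that
$$\mathcal B(\nabla f,\nabla f)\le\delta,\qquad\mathcal B(xf,xf)=n+\delta,\qquad\mathcal B(\nabla f,xf)=\delta-2 .$$
The Cauchy–Schwarz inequality yields $(2-\delta)^2\le\delta(n+\delta)$, that is, $\delta\ge4/(n+4)$.

For the example, let $n\ge2$ and intersect the unit ball with the cone over a small spherical cap. By separation of variables, the non-radial eigenvalues tend to infinity as the cap shrinks. For a small cap, $f$ is therefore radial, and $f'(r)$ is proportional to $r^{1-m}J_m(jr)$. Here $m=n/2$, and $j$ is the first positive zero of the Bessel function $J_m$. Since $\int_0^1rJ_m(jr)^2dr=J_m'(j)^2/2$,
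$$\delta(f)\le\frac{2n}{J_m'(j)^2}\Big(\int_0^1r^mJ_m(jr)\,dr\Big)^2 .$$
The function $u(s)=J_m(je^{-s})$ is positive for $s>0$, vanishes at $0$ and at infinity, and solves $u''=(m^2-j^2e^{-2s})u$. It is thus first concave, and then convex and decreasing. Hence $u(s)\le su'(0)=sj|J_m'(j)|$. This gives $\delta(f)\le2nj^2/(m+1)^4$, and $j/m\to1$ as $n\to\infty$. ∎

## 6. Appendix

*Proof of Lemma 2.1(i).* Suppose that $\eta\le\nabla^2V\le1/\eta$. Let $\mathcal C$ be the class of functions $e^{-u}$ with $\sqrt\eta/2\le\nabla^2u\le1/\sqrt\eta$ in the sense of distributions.

Multiplication by $e^{-sV}$ adds $s\eta$ to the lower Hessian bound and $s/\eta$ to the upper one. The operator $e^{s\Delta}$ replaces either bound $b$ by $b/(1+2sb)$. This follows from [K, Lemma 5.1], because Gaussian convolution preserves log-concavity (by Prékopa–Leindler) and log-convexity (by Hölder). To first order in $s$, the composition $e^{s\Delta}e^{-sV}$ therefore raises the lower bound by $s\eta/2$ and lowers the upper bound by $s/\eta$. So it preserves $\mathcal C$ for small $s$.

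A positive $L^2$ limit of functions in $\mathcal C$ belongs to $\mathcal C$. By the Trotter formula, $e^{T(\Delta-V+E_0)}$ preserves $\mathcal C$. Letting $T\to\infty$ gives $\varphi_0\in\mathcal C$, which is the Hessian bound.

In particular $|\nabla\psi(x)|=O(1+|x|)$. Thus $\varphi_0$ is comparable to $\varphi_0(x)$ on the ball of radius $(1+|x|)^{-1}$ about $x$. Rescale this ball to unit size. The equation $\Delta\varphi_0=(V-E_0)\varphi_0$ then has a coefficient that is bounded with all its derivatives, uniformly in $x$. Interior elliptic estimates give $\partial^\alpha\varphi_0(x)=O((1+|x|)^{|\alpha|}\varphi_0(x))$. Hence all derivatives of $\psi=-2\log\varphi_0$ grow at most polynomially. ∎

*Proof of Lemma 2.1(ii).* Let $\overline V$ be the supremum of the affine functions lying below $V$ on $\Omega$. It equals $V$ on $\Omega$, equals $+\infty$ outside $\overline\Omega$, and grows at least linearly. Choose $W_i\uparrow\overline V$, each a maximum of finitely many affine functions, with $W_1\to\infty$ at infinity. Let $\chi_i$ be an even mollifier so narrow that $W_i\le W_i*\chi_i\le W_i+1/i$. Then
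$$V_i=W_i*\chi_i+|x|^2/i$$
is regular, and $V_i\to V$ locally uniformly in $\Omega$. The min-max principle on $C_c^\infty(\Omega)$ gives $\limsup_iE_j(V_i)\le E_j$.

Conversely, let $u_i$ be bounded in $L^2(\mathbb R^n)$, with $\int(|\nabla u_i|^2+V_iu_i^2)\,dx$ bounded above. Since $V_i\ge W_1$, a subsequence converges in $L^2$ and weakly in $H^1$ to some $u$. Using $V_i\ge W_l$ for $i\ge l$ and letting $l\to\infty$, we get along this subsequence
$$\int(|\nabla u|^2+\overline Vu^2)\,dx\le\liminf\int(|\nabla u_i|^2+V_iu_i^2)\,dx .$$
Hence $u$ vanishes almost everywhere outside the convex set $\Omega$, and it belongs to the Dirichlet form domain of $-\Delta+V$.

Apply this to the first $j+1$ orthonormal eigenfunctions of $-\Delta+V_i$ and their linear combinations. The min-max principle gives $\liminf_iE_j(V_i)\ge E_j$. Every subsequential limit of the ground states is a non-negative normalized minimizer, so it equals $\varphi_0$. Thus the ground states converge in $L^2$, and their squares converge in $L^1$. ∎
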